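# How Far From IID? Tight Rates for Online Client-Edge Association in Mobility-Aware Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In hierarchical federated learning, a controller can bring the label distribution of each edge access point (AP) closer to the global one by choosing when mobile clients upload. We determine how close it can get without knowing future movements. We assume equal dataset sizes, a fixed number $C$ of classes, and independent, uniformly placed Markov clients whose stay probabilities are bounded away from 0 and 1. Let the number $k$ of clients per AP grow, and fix a deadline of $\tau$ slots. Under Dirichlet label skew and jumps to uniformly random APs, the optimal expected edge-to-cloud divergence has order $k^{-\frac{C}{C-1}\left(1-\left(\frac{C+1}{2C}\right)^{\tau}\right)}$, uniformly in the number of APs. The lower bound covers all adaptive policies. A polynomial-time policy attains it by deferring the clients whose data are closest to IID. For single-class clients with equally frequent classes, the exponent is $1-2^{-\tau}$. Motion along a long common cycle gives smaller exponents for $\tau\ge2$, which we also determine. In the Dirichlet case with random jumps, $\Theta(\log\log k)$ slots are necessary and sufficient to reach $k^{-C/(C-1)}$ up to logarithmic factors, and no deadline of $o(\log k)$ slots improves this exponent.**

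***Index Terms*—Hierarchical federated learning, mobility, non-IID data, client-edge association, lower bounds.**

## I. Introduction

Hierarchical federated learning (HFL) averages client models at edge APs before averaging them in the cloud. Its convergence bounds depend on the *upward divergence*, the distance between the data seen at an AP and the data of the whole population [1], [2]. With $k$ clients per AP, random grouping makes this distance $O(k^{-1/2})$ [2].

Mobility offers a way to do better. Liu, Zheng, Wu and Chen [1] observe that a client passes several APs before its deadline $\tau$, so choosing its upload time also chooses its AP. Their framework ALPHA uses this freedom to move the edge distributions toward IID, and their experiments improve as $\tau$ grows. Their online guarantee, however, is a regret bound for a linear surrogate objective. It leaves open how small the divergence can be made, and what one more slot is worth.

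These questions raise three difficulties. (1) Noisy corrections: a deferred client may stay where it is or reach the wrong AP, so every correction creates new imbalance. (2) Irrevocable uploads: clients needed for late corrections must be deferred from the start, and their movements disturb the earlier slots. (3) Unequal clients: clients with strongly skewed data correct quickly but noisily, while nearly IID clients are precise but scarce.

We find the optimal balance among these effects for large $k$, in the model of Section II. Our contributions are as follows.

- We prove a lower bound for every online policy, including centralized and randomized ones. For the random mobility pattern of [1], Dirichlet label skew, and fixed $C$ and $\tau$, it has order

$$k^{-\frac{C}{C-1}\left(1-\left(\frac{C+1}{2C}\right)^{\tau}\right)}.\tag{1}$$

- We design a policy, NEST, that attains (1) up to a constant factor for any number of APs. With ten classes and four slots, its divergence is already $o(1/k)$.
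- We solve the periodic pattern on a common cycle with unpredictable stay times. For fixed $\tau$ we obtain the exact order when there are at most $k^{1-\varepsilon}$ APs, and the exact exponent when there are at least $k^{1+\varepsilon}$.
- In the setting of (1), we show that the exponent remains correct for all $\tau=o(\log k)$, and we find the deadline at which it saturates.

Section II gives the model. Section III presents the lower bounds, and Section IV presents NEST. Section V derives the optimal rates, Section VI discusses related work, and Section VII concludes. Proofs are in the appendices.

## II. Preliminaries

This section defines the learning setting, the mobility model and the control problem. Table I collects the notation. We write $|\cdot|$ for the Euclidean norm of a vector.

**TABLE I. Main Notation**

| Symbol | Meaning |
|---|---|
| $m,\ n,\ k=n/m$ | numbers of APs, clients, and clients per AP |
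| $d_i,\ \bar d_j,\ \hat d$ | label distributions of client $i$, AP $j$, and the cloud |
| $X_i^t,\ q_i(x)$ | location in slot $t$; probability of leaving AP $x$ |
| $w_i,\ I(N)$ | scaled label deviation; the first $\lfloor mN\rfloor$ clients |
| $Y_{t,j}$ | imbalance of AP $j$ in slot $t$ |
| $u_j,\ U^*$ | divergence of AP $j$; optimal expected average divergence |

### A. Federated Learning

There are $m\ge2$ APs and $n=km$ clients with equally large datasets. Client $i$ has a label distribution $d_i$ on $C\ge2$ classes, and $\hat d=\frac1n\sum_i d_i$. If $n_j$ clients upload at AP $j$, let $\bar d_j$ be the average of their distributions. Define

$$u_j=\|\bar d_j-\hat d\|_1,\qquad U=\frac1m\sum_{j=1}^m u_j .$$

An empty AP may be assigned any value $u_j\in[0,2]$. The quantity $mU$ is the upward divergence of [1].

### B. Client Mobility Model

Clients move independently of one another and of the labels, and $X_i^1$ is uniform over the APs. At AP $x$, client $i$ leaves with probability $q_i(x)\in[\delta,1-\delta]$, where $\delta\in(0,1/2]$. If it leaves, it goes to $y$ with probability $Q(x,y)$. We consider two patterns.

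1) *Random pattern:* $Q(x,y)=1/(m-1)$ for $y\ne x$. This is [1, Eq. (13)].
2) *Periodic pattern:* $Q(x,x+1)=1$, with indices modulo $m$. This is [1, Eq. (12)] with one common cycle through all APs. Unlike [1], we do not assume that stay times are known in advance.

### C. Problem Formulation

An *online policy* knows all $d_i$ and $q_i$. In slot $t$ it sees all locations up to that slot and decides, possibly at random, which waiting clients upload at their current APs. The others are *held*. Each client uploads exactly once, at the latest in slot $\tau$. We study

$$U^*=\inf_{\text{policies}}\mathbb E\,U .$$

For random labels, the expectation includes the labels.

The answer depends on how many clients lie near $\hat d$. Let $V=\{x\in\mathbb R^C:\sum_c x_c=0\}$. For $\sigma\ge0$, put

$$w_i=k^\sigma(d_i-\hat d)\in V,\qquad I(N)=\{i:i\le mN\}.$$

Note that $\sum_i w_i=0$.

*Definition 1:* The labels are *$\sigma$-regular*, with constant $A\ge1$, if the clients can be numbered so that for every real $N\in[\log^2k,\,k]$:

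- **(R1)** $|w_i|\le AN^\sigma$ for $i\in I(N)$, and $|w_i|\ge N^\sigma/A$ for $i\notin I(N)$.
- **(R2)** For each unit vector $u\in V$, at least $mN/A$ clients of $I(N)$ satisfy $\langle u,w_i\rangle\ge N^\sigma/A$.

Fix $\varepsilon\in(0,1)$. Throughout, $c$ and $K$ denote small and large positive constants that may change from line to line, and $k$ exceeds a large constant. These constants depend only on $C,\delta,\sigma,A,\varepsilon$ and the Dirichlet parameters, and never on $m$ or $\tau$. A probability is *negligible* if it is at most $Ke^{-c\log^2k}$. We write $\nu$ for such a quantity.

Two standard models of label skew are regular. The second, due to [3], is used in the experiments of [1].

*Lemma 1:* (a) If every client holds one class and each class has $n/C$ clients, the labels are $0$-regular. (b) If the $d_i$ are i.i.d. Dirichlet with fixed positive parameters, the labels are $\frac1{C-1}$-regular except with negligible probability. In (b), clients are numbered by increasing $|d_i-\hat d|$.

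*Proof:* See Appendix A. □

Our rates use the quantities

$$\theta=\frac{1+2\sigma}{2+2\sigma},\qquad \eta=\theta^{\tau-1},\qquad \Delta=k^{-(1+\sigma)(1-\theta^\tau)} .$$

A deadline is *admissible* if $k^{\theta^\tau}\ge\log^3k$. Every fixed deadline is admissible for large $k$, and every admissible deadline satisfies $\tau\le\log\log k/\log(1/\theta)$.

## III. Limits of Online Association Control

We first explain where the exponent comes from, and then state the lower bounds.

### A. Imbalance Analysis

Let $Y_{t,j}$ be the sum of $w_i$ over the clients that uploaded at $j$ before slot $t$ or are waiting at $j$ in slot $t$. For a set $J$ of APs, write $Y_{t,J}=\sum_{j\in J}Y_{t,j}$. We have $\sum_jY_{t,j}=0$. If $n_j>0$, then

$$\frac{|Y_{\tau,j}|}{k^\sigma n_j}\le u_j\le\frac{\sqrt C\,|Y_{\tau,j}|}{k^\sigma n_j}.\tag{2}$$

The following informal calculation guides the proofs. The $N$ smallest vectors at an AP have length about $N^\sigma$. Holding a suitable subset of them can cancel an imbalance of size $N^{1+\sigma}$ in expectation. Their random movements then create an imbalance of size

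$$N^{1/2+\sigma}=(N^\theta)^{1+\sigma}.$$

Each slot therefore replaces $N$ by $N^\theta$. The initial imbalance corresponds to $N=k^\theta$, so the final divergence should be $\Delta$.

On a cycle, an arc of $\ell$ APs starts with $\sqrt\ell$ times the imbalance of one AP. This imbalance either stays in the arc or crosses its endpoints, where it creates more noise.

### B. Lower Bounds

*Theorem 1:* Let the labels be $\sigma$-regular and let $\tau$ be admissible.

(a) Under either pattern, every policy has $\mathbb E u_j\ge c^\tau\Delta$ at every AP $j$.

(b) Under the periodic pattern, for every integer $1\le\ell\le\min\{m,k\}$,
$$U^*\ge c^\tau\min\{\Delta\,\ell^{\eta/2},\ (k\ell)^{-1/2}\}.$$

(c) Under the periodic pattern with $m\ge k^{1+\varepsilon}$, we have $U^*\ge c^\tau/k$.

*Proof:* See Appendix B. □

## IV. Design of NEST

NEST keeps nested reserves of clients and gives each AP a target outflow in each slot. It takes an integer parameter $1\le\ell\le\min\{m,k^{1-\varepsilon}\}$, with $\ell=1$ for the random pattern. Set

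$$N_0=k/\log k,\qquad N_1=k^\theta\ell^{1-\theta},\qquad N_{t+1}=N_t^\theta\quad(t\ge1).$$

All clients of the *reserve* $I(N_t)$ are held in slot $t$.

For a family $g=(g_j)$ of vectors, let $(Lg)_j=g_j-\sum_lQ(l,j)g_l$. If client $i$ is held with probability $x_i$, the expected outflow from AP $j$ is

$$G_{t,j}=\sum_{i:X_i^t=j}x_i\,q_i(j)\,w_i ,$$

and the conditional mean of $Y_{t+1}-Y_t$ is $-LG_t$. NEST tries to make $G_{t,j}$ equal to a target $g_{t,j}\in V$, defined next.

### A. Random Pattern

Put

$$g_1=(1-\tfrac1m)Y_1,\qquad g_{t+1}=(1-\tfrac1m)(Y_{t+1}-Y_t+LG_t).\tag{3}$$

On families that sum to zero, $L$ is multiplication by $m/(m-1)$. Hence $Lg_1=Y_1$ and

$$Lg_{t+1}=Y_{t+1}-Y_t+LG_t.\tag{4}$$

An AP can compute its target from local data and one broadcast of $\sum_jG_{t,j}$.

### B. Periodic Pattern

Partition the cycle into arcs with lengths in $[\ell,2\ell)$. If $j$ is the $r$-th AP of an arc $J$, let $J_r$ consist of the first $r$ APs of $J$. Let $F_{t,j}$ be the sum of $w_i$ over the held clients that move from $j$ to $j+1$ after slot $t$. Put

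$$g_{1,j}=Y_{1,J_r}-\frac r{|J|}Y_{1,J},\qquad g_{t+1,j}=G_{t,j}-F_{t,j}.\tag{5}$$

Since $Y_{t+1}-Y_t=-LF_t$, identity (4) holds again. Since $g_1$ vanishes at the last AP of each arc,

$$(Y_1-Lg_1)_j=Y_{1,J}/|J|\qquad(j\in J).\tag{6}$$

### C. Association Control

**Algorithm 1: NEST.**

1. For $t=1,\dots,\tau-1$, each AP $j$ performs steps 2–5.
2. Compute $g_{t,j}$ from (3) or (5).
3. Find the least integer $h\in[\lfloor mN_t\rfloor,\,mN_{t-1}]$ for which $G_{t,j}=g_{t,j}$ has a solution with $x_i\in[0,1]$, with $x_i=1$ on $I(N_t)$, and with $x_i=0$ for $i>h$. Take such a solution.
4. If there is none, declare a *failure*, and set $x_i=1$ on $I(N_t)$ and $x_i=0$ elsewhere.
5. Independently hold each waiting client $i$ at $j$ with probability $x_i$. The others upload.
6. In slot $\tau$, all remaining clients upload.

Every client of $I(N_{t-1})$ is still waiting in slot $t$, so the policy is well defined. Step 3 is a binary search over linear feasibility problems.

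*Theorem 2:* Let the labels be $\sigma$-regular and let $\tau$ be admissible. At every AP $j$, NEST satisfies:

(a) $\mathbb Eu_j\le K\Delta$ under the random pattern;

(b) $\mathbb Eu_j\le K\big(\Delta\,\ell^{\eta/2}+\mathbf 1\{\ell<m\}(k\ell)^{-1/2}\big)$ under the periodic pattern;

(c) $|n_j-k|\le K\tau k/\log k=o(k)$ under either pattern, except with negligible probability.

*Proof:* See Appendix C. □

## V. Performance Evaluation

We now combine the two theorems and examine the roles of the deadline and the mobility pattern. The evaluation is analytical.

### A. Overall Performance

*Corollary 1:* Fix $\tau$, and let the labels be $\sigma$-regular, or Dirichlet with $\sigma=1/(C-1)$. Put $\lambda=(1+2\sigma)\frac{1-\eta}{1+\eta}$. The following hold as $k\to\infty$, uniformly in $m$, with implied constants that may depend on $\tau$.

(a) Under the random pattern, $U^*=\Theta(\Delta)$. For Dirichlet labels this is (1).

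(b) Under the periodic pattern, let $\ell=\min\{m,\lfloor k^\lambda\rfloor\}$. If $\ell\le k^{1-\varepsilon}$, then $U^*=\Theta(\Delta\,\ell^{\eta/2})$.

(c) Under the periodic pattern with $m\ge k^{1+\varepsilon}$, we have $U^*=k^{-\min\{1,(1+\lambda)/2\}+o(1)}$.

*Proof:* See Appendix D. □

When $\lambda<1$, part (b) covers every $m$. This includes all fixed deadlines for the single-class model. Table II lists some exponents.

**TABLE II. Exponent $e$ in $U^*=k^{-e+o(1)}$ ("long cycle" means $m\ge k^{1+\varepsilon}$)**

| Labels | Pattern | $\tau=1$ | 2 | 3 | 4 | 5 | limit |
|---|---|---|---|---|---|---|---|
| Single-class | random | 0.5 | 0.750 | 0.875 | 0.938 | 0.969 | 1 |
| Single-class | long cycle | 0.5 | 0.667 | 0.800 | 0.889 | 0.941 | 1 |
| Dirichlet, $C=10$ | random | 0.5 | 0.775 | 0.926 | 1.009 | 1.055 | 10/9 |
| Dirichlet, $C=10$ | long cycle | 0.5 | 0.677 | 0.827 | 0.937 | 1 | 1 |
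| Dirichlet, $C=2$ | random | 0.5 | 0.875 | 1.156 | 1.367 | 1.525 | 2 |
| Dirichlet, $C=2$ | long cycle | 0.5 | 0.714 | 0.920 | 1 | 1 | 1 |

### B. Key Parameter Analysis

The stay probabilities and the Dirichlet concentration affect only the constants. The deadline changes the exponent, but its benefit soon saturates.

*Corollary 2:* Consider Dirichlet labels under the random pattern.

(a) For every $\tau=o(\log k)$, $U^*$ equals (1) up to a factor $k^{o(1)}$.

(b) The least deadline for which $U^*\le k^{-C/(C-1)}\log^{13}k$ is
$$(1+o(1))\,\frac{\log\log k}{\log\frac{2C}{C+1}} .$$

*Proof:* See Appendix D. □

## VI. Related Works and Discussion

*Hierarchical FL and mobility.* Wang et al. [2] introduced upward and downward divergences. They showed that random grouping multiplies the mean squared divergence by at most $(m-1)/(n-1)$. Feng et al. [4] and Chen et al. [5] analyze HFL convergence under Markov mobility. The deadline model and both mobility patterns come from [1]. We know of no earlier matching bounds on the divergence attainable by online control in this model.

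*Multi-round allocation.* The closest mathematical work is by Lenzen, Parter and Yogev [6], who throw identical balls into random bins and re-throw the rejected ones. The idea of deliberately leaving a shrinking pool unallocated appears in their algorithm. Their pool per bin shrinks from $N$ to $N^{2/3}$ in a round. Their lower bound gives $N^{1/2}$, up to logarithms, for threshold algorithms. They study maximum load and determine the number of rounds. We treat vector-valued clients under Markov motion, obtain the exact exponent for each deadline, and prove the lower bound against all adaptive policies. The dependence on the label geometry has no counterpart for identical balls. Sequential rejection of samples is studied as thinning [7], [8], and doubly exponential schedules also occur in batched bandits [9].

*Vector balancing.* When any vector may be sent to any bin, balanced partitions are well studied offline [10] and online [11]. Smirnov and Vershynin [12] improve balance by discarding a few points. Kızıldağ and Li [13] alternate fractional correction with randomized rounding while limiting the rounding noise, as NEST does, but they may revise every earlier choice. Saving small items for the last corrections is a classical scheduling idea [14]. In our problem the controller cannot choose destinations, and the saved items themselves create noise.

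*Scope.* We optimize the upward term of the objective in [1], not its weighted sum with the downward term. By the triangle inequality, the downward term is within $\sum_jn_ju_j$ of the constant $\sum_i\|d_i-\hat d\|_1$. It therefore varies little among nearly IID associations. We impose no bandwidth limits. Such limits would preserve the lower bounds, and Theorem 2(c) controls the loads of NEST. Our results are asymptotic in $k$ and do not predict the small-$k$ experiments of [1]. We leave open the factor $c^\tau$ for growing deadlines, and cycles of length $k^{1+o(1)}$ when $\lambda\ge1$.

## VII. Conclusion

We determined how close to IID online association can bring the edge distributions, for regular label profiles under two Markov mobility patterns. Each slot replaces a correction that uses $N$ clients per AP by one that uses $N^\theta$. The number $\theta$ is set by the supply of nearly IID clients. Under the random pattern with a fixed deadline, NEST follows this recursion and is optimal up to a constant factor.

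## Appendix A: Tools and Proof of Lemma 1

We use the Chernoff and Hoeffding bounds and two other standard inequalities.

- *Paley–Zygmund:* if $Z\ge0$, then $\mathbb P(Z\ge\frac12\mathbb EZ)\ge(\mathbb EZ)^2/(4\mathbb EZ^2)$.
- *Rosenthal* [15], applied coordinatewise: for independent centered $Z_i\in\mathbb R^C$ and $p\ge2$,
$$\mathbb E\Big|\sum_iZ_i\Big|^p\le K_{p,C}\Big[\Big(\sum_i\mathbb E|Z_i|^2\Big)^{p/2}+\sum_i\mathbb E|Z_i|^p\Big].$$

We let trajectories continue after upload, so they do not depend on the policy. Since $Q$ is doubly stochastic, the measure $\pi(x)=1/(mq_i(x))$ is invariant for client $i$. The uniform law lies between $\delta\pi$ and $\pi$, so all later laws do too. Thus

$$\delta/m\le\mathbb P(X_i^t=j)\le1/(\delta m).\tag{7}$$

Every union of negligible events below has polynomially many terms in $k$, whatever the value of $m$.

**Proof of (a).** Number the clients so that their classes repeat cyclically. Every $w_i$ has norm $\sqrt{1-1/C}$. A unit vector $u\in V$ has positive coordinates summing to $\|u\|_1/2\ge1/2$, so some coordinate is at least $1/(2C)$. Every client of that class has $\langle u,w_i\rangle\ge1/(2C)$, and $I(N)$ contains at least $mN/(2C)$ such clients. So $A=2C$ works.

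**Proof of (b).** Let $D=C-1$, and let $\mu$ be the Dirichlet mean. Choose $\rho>0$ so that the density is bounded above and away from zero on the ball $B(\mu,8\rho)$ in $\mu+V$. By Hoeffding's bound, $|\hat d-\mu|\le\rho/2$ except with negligible probability.

There are constants $c_0,K_0$, depending only on the density, with the following property. For any fixed $a>0$, except with negligible probability,

$$c_0nr^D\le\#\{i:d_i\in B(z,r)\}\le K_0nr^D\tag{8}$$

for all $z\in B(\mu,\rho)$ and all $\frac a4(\log^2k/k)^{1/D}\le r\le\rho$.

To see this, take dyadic radii and a grid of centers whose mesh is a small multiple of the least radius. This gives polynomially many balls in $k$. Each has expected count of order $nr^D\ge c\log^2k$, so Chernoff's bound applies to all of them. Every ball in (8) lies between two grid balls whose radii are within a factor 4 of its own.

Choose $a\le\rho/2$ with $K_0a^D\le1$. Given $N$, let $s=(N/k)^{1/D}$, so that $ns^D=mN$.

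- The ball $B(\hat d,as)$ contains at most $mN$ clients, which must all belong to $I(N)$. This gives the second half of (R1).
- Its sub-ball $B(\hat d+\frac34as\,u,\frac14as)$ contains at least $c_0(a/4)^DmN$ clients. Each has $\langle u,d_i-\hat d\rangle\ge as/2$. This gives (R2).
- Let $b=c_0^{-1/D}$. If $bs\le\rho$, then $B(\hat d,bs)$ contains at least $mN$ clients, and hence all of $I(N)$. Otherwise every client has $|d_i-\hat d|\le\sqrt2\le\sqrt2\,bs/\rho$. This gives the first half of (R1). □

## Appendix B: Proof of Theorem 1

*Lemma 2:* Let $Z=y+\sum_iz_iv_i$, where $y$ and the $v_i$ are fixed vectors and the $z_i$ are independent Bernoulli variables. Let $v=\sum_i\operatorname{Var}(z_i)|v_i|^2$. If $\max_i|v_i|^2\le Bv$, then
$$\mathbb P(|Z|^2\ge v/2)\ge\frac1{32(B+3)}.$$

*Proof:* Expanding the fourth moment gives
$$\mathbb E|Z-\mathbb EZ|^4\le\sum_i\operatorname{Var}(z_i)|v_i|^4+3v^2\le(B+3)v^2.$$
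Since $\mathbb E|Z|^2=|\mathbb EZ|^2+v$, it follows that $\mathbb E|Z|^4\le8(B+3)(\mathbb E|Z|^2)^2$. Apply Paley–Zygmund to $|Z|^2$. □

Let $J$ be a nonempty set of at most $m/2$ APs, and take $z_i=\mathbf 1\{X_i^1\in J\}$ and $v_i=w_i$. Regularity at $N=k$ gives $v\ge|J|k^{1+2\sigma}/(2A^3)$ and $|w_i|\le Ak^\sigma$. Lemma 2 yields

$$\mathbb P\big(|Y_{1,J}|\ge c\,k^{1/2+\sigma}|J|^{1/2}\big)\ge c.\tag{9}$$

Let $\Phi_{t,j}$ be the sum of $|w_i|$ over the clients held in slot $t$ that enter or leave $j$ in the next step. The next lemma shows that a large imbalance, or a large correction, leaves an imbalance in the next slot.

*Lemma 3:* Let $\kappa=\delta/(32A)$. There is a constant $c_1\in(0,1)$ such that, for every policy, AP $j$, slot $t<\tau$ and $N\in[\kappa^{-1}\log^2k,\,k]$,
$$\mathbb P\big(|Y_{t+1,j}|\ge(c_1N^\theta)^{1+\sigma}\big)\ge c_1\,\mathbb P\big(\max\{|Y_{t,j}|,\Phi_{t,j}\}\ge N^{1+\sigma}\big)-\nu .$$

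*Proof:* Say that client $i$ *crosses* if exactly one of $X_i^t,X_i^{t+1}$ equals $j$. Given $X_i^t$, this has some probability $\pi_i\le1-\delta$. We may therefore generate the crossing indicator as a product $a_iz_i$ of independent Bernoulli variables with means $\pi_i/(1-\delta)$ and $1-\delta$. We do this for all clients, held or not.

Each $a_i$ depends only on $X_i^t$ and a fresh coin. So the $a_i$ are independent, and $\mathbb P(a_i=1)\le4/(\delta m)$ by (7). Except with negligible probability,

$$\#\{i\in I(\kappa N):a_i=1\}\le8\kappa N/\delta.\tag{10}$$

Condition on the history, including the decisions of slot $t$, and on all $a_i$. Let $S$ be the set of held clients with $a_i=1$, and let $M=\sum_{i\in S}|w_i|$. Then $\Phi_{t,j}\le M$ and

$$Y_{t+1,j}=Y_{t,j}+\sum_{i\in S}z_i(\pm w_i).\tag{11}$$

The signs are fixed by the conditioning, and the $z_i$ are still independent with mean $1-\delta$. Suppose that (10) holds and that $\max\{|Y_{t,j}|,M\}\ge N^{1+\sigma}$. Both events are determined by the conditioning.

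If $M<N^{1+\sigma}/2$, then $|Y_{t+1,j}|\ge N^{1+\sigma}/2$ surely.

Otherwise, by (10) and (R1), the clients of $S\cap I(\kappa N)$ contribute at most $(8\kappa N/\delta)AN^\sigma=N^{1+\sigma}/4$ to $M$. The other clients of $S$ contribute at least $N^{1+\sigma}/4$, and each has norm at least $(\kappa N)^\sigma/A$. Hence
$$\sum_{i\in S}|w_i|^2\ge\frac{\kappa^\sigma}{4A}N^{1+2\sigma}.$$
Lemma 2 applies to (11) with $B=1/(\delta(1-\delta))$.

In both cases, $|Y_{t+1,j}|\ge cN^{1/2+\sigma}$ with conditional probability at least $c$. Taking expectations proves the lemma. □

**Iteration.** Suppose that $N\le k$ and $N^\eta\ge\log^{5/2}k$. Starting from $N$, the first $\tau-1$ iterates of $x\mapsto c_1x^\theta$ lie between $c_1^{1/(1-\theta)}N^\eta$ and $k$. So Lemma 3 applies at each step. For every $t<\tau$,

$$\mathbb P\big(|Y_{\tau,j}|\ge cN^{\eta(1+\sigma)}\big)\ge c_1^\tau\,\mathbb P\big(\max\{|Y_{t,j}|,\Phi_{t,j}\}\ge N^{1+\sigma}\big)-\nu.\tag{12}$$

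By (7), at most $2\tau k/\delta$ clients visit $j$, except with negligible probability. Outside that event, (2) gives

$$u_j\ge c\,|Y_{\tau,j}|/(\tau k^{1+\sigma}).\tag{13}$$

As $\tau=O(\log\log k)$, negligible terms are much smaller than $c^\tau$. Fixed powers of $1/\tau$ can be absorbed into $c^\tau$.

**Proof of (a).** For $\tau=1$, use (9) and (13). For $\tau\ge2$, use (9) with $J=\{j\}$, then (12) with $t=1$ and $N=ck^\theta$, and then (13). The result follows because $k^{\theta\eta(1+\sigma)}=k^{1+\sigma}\Delta$.

**Proof of (b).** Let $J$ be an arc of length $\max\{1,\lfloor\ell/2\rfloor\}\in[\ell/3,m/2]$, with end APs $j_1,j_2$. By (9), with probability at least $c$,
$$|Y_{1,J}|\ge y:=c\,k^{1/2+\sigma}\sqrt\ell .$$
Clients enter and leave $J$ only through its ends, so

$$|Y_{\tau,J}-Y_{1,J}|\le\sum_{t<\tau}(\Phi_{t,j_1}+\Phi_{t,j_2}).\tag{14}$$

Consequently, one of the following at most $2\tau$ events has probability at least $c/\tau$.

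- The event $|Y_{\tau,J}|\ge y/2$. In this case (13) gives $\frac1{|J|}\sum_{j\in J}\mathbb Eu_j\ge c^\tau(k\ell)^{-1/2}$.
- The event $\Phi_{t,j}\ge y/(4\tau)$, for a specific $t<\tau$ and $j\in\{j_1,j_2\}$. In this case define $N$ by $N^{1+\sigma}=y/(4\tau)$. Then $N\le k$ and $N^\eta\ge(c/\tau)\log^3k\ge\log^{5/2}k$. So (12) and (13) give $\mathbb Eu_j\ge c^\tau\Delta\ell^{\eta/2}$.

In either case,
$$\mathbb Eu_{j_1}+\mathbb Eu_{j_2}+\frac1{|J|}\sum_{j\in J}\mathbb Eu_j\ge c^\tau\min\{\Delta\ell^{\eta/2},(k\ell)^{-1/2}\}.$$
The average of the left side over the $m$ rotations of $J$ is $3\,\mathbb EU$.

**Proof of (c).** Except with negligible probability, at most $4k/\delta$ clients cross a given AP in a given step. The right side of (14) is then at most $8A\tau k^{1+\sigma}/\delta$.

Take an arc of length $\lceil K\tau^2k\rceil\le m/2$, with $K$ large. By (9) and (14), $|Y_{\tau,J}|\ge\tau k^{1+\sigma}$ with probability at least $c$. Then (13) gives $\frac1{|J|}\sum_{j\in J}\mathbb Eu_j\ge c/(\tau^2k)$. Average over the rotations of $J$. □

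## Appendix C: Proof of Theorem 2

Put $s_t=N_t^{1+\sigma}$. Then
$$s_1=k^{1/2+\sigma}\sqrt\ell,\qquad s_{t+1}=s_t^\theta\ \ (t\ge1),\qquad s_\tau=k^{1+\sigma}\Delta\ell^{\eta/2}.$$
Let $\beta=\varepsilon(1-\theta)/2$. Since $N_1\le k^{1-2\beta}$ and $\tau$ is admissible,

$$\log^3k\le N_t\le N_{t-1}^{1-\beta}\qquad(1\le t\le\tau).\tag{15}$$

Fix $p=\lceil4/\beta\rceil$. For a random vector $Z$, write $\|Z\|_{L^p}=(\mathbb E|Z|^p)^{1/p}$.

**Step 1: each AP has suitable clients.** For a constant $K_1$, let $\Gamma_{t,j}$ be the event that, for all $N\in[\log^2k,k]$ and all unit $u\in V$:

- at most $K_1N$ clients of $I(N)$ are at $j$ in slot $t$;
- at least $N/K_1$ of them satisfy $\langle u,w_i\rangle\ge N^\sigma/K_1$.

For large $K_1$, this event fails with negligible probability. Indeed, by (7), (R2) and Chernoff's bound, both counts hold for all $N$ in a geometric grid of ratio at most 2 and all $u$ in a fixed $1/(2A^2)$-net of the unit sphere. By (R1), replacing a net point by a nearby unit vector changes $\langle u,w_i\rangle$ by at most $N^\sigma/(2A)$. Passing to an adjacent grid value of $N$ costs a constant factor.

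**Step 2: small targets can be met with few clients.** Let $K_2=2K_1^2(1+K_1A)/\delta$ and
$$N=K_2\max\{N_t,\ |g_{t,j}|^{1/(1+\sigma)}\}.$$
We claim that if $\Gamma_{t,j}$ holds and $N\le N_{t-1}$, then $h=\lfloor mN\rfloor$ is feasible in Algorithm 1.

Let $\mathcal Z\subset V$ be the set of sums $\sum_ix_iq_i(j)w_i$ with $x_i\in[0,1]$, taken over the clients of $I(N)\setminus I(N_t)$ at $j$. It is compact and convex. For every unit $u\in V$,
$$\max_{z\in\mathcal Z}\langle u,z\rangle\ge\delta\Big(\frac N{K_1}-K_1N_t\Big)\frac{N^\sigma}{K_1}\ge R:=\frac{\delta N^{1+\sigma}}{2K_1^2}.$$
By the separation theorem, $\mathcal Z$ contains the ball of radius $R$ about $0$ in $V$. The target minus the expected outflow of the reserve has norm at most
$$|g_{t,j}|+K_1AN_t^{1+\sigma}\le(1+K_1A)N^{1+\sigma}/K_2=R.$$
This proves the claim.

Let $W_{t,j}$ be the sum of $|w_i|^2$ over the clients at $j$ with $x_i>0$. On $\Gamma_{t,j}$, these clients lie in $I(\min\{N,N_{t-1}\})$, whether or not the AP fails. Therefore
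$$W_{t,j}^{1/2}\le KN^{1/2+\sigma}\le K(s_t+|g_{t,j}|)^\theta\qquad\text{on }\Gamma_{t,j}.$$
Off $\Gamma_{t,j}$, bound $W_{t,j}$ by $A^2k^{2\sigma}$ times the number of clients at $j$. Each fixed moment of this bound is polynomial in $k$, so by Cauchy–Schwarz its contribution is $o(1)$. Hence

$$\|W_{t,j}^{1/2}\|_{L^p}\le K\big(s_t+\|g_{t,j}\|_{L^p}\big)^\theta.\tag{16}$$

**Step 3: the targets follow the schedule.** Let $\gamma_t=\max_j\|g_{t,j}\|_{L^p}$. Because $\sum_iw_i=0$, we have $Y_{1,J}=\sum_i(\mathbf 1\{X_i^1\in J\}-|J|/m)w_i$. Rosenthal's inequality gives

$$\|Y_{1,J}\|_{L^p}\le Kk^{1/2+\sigma}|J|^{1/2}.\tag{17}$$

By (3) or (5), it follows that $\gamma_1\le Ks_1$.

Now condition on everything up to the choice of the $x_i$ in slot $t$. Under either pattern, $g_{t+1,j}$ equals $\sum_i(\zeta_i-\mathbb E\zeta_i)w_i$ times a factor in $[0,1]$. Under the random pattern, $\zeta_i$ is $+1$ if client $i$ is held and enters $j$, is $-1$ if it is held and leaves $j$, and is $0$ otherwise. Under the periodic pattern, only departures are counted.

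The $\zeta_i$ are conditionally independent, and
$$\mathbb P(\zeta_i\ne0)\le\mathbf 1\{x_i>0\}\,\tilde Q(X_i^t,j),\qquad\tilde Q(l,j)=\mathbf 1\{l=j\}+Q(l,j).$$
By Rosenthal's inequality, the conditional $p$-th moment of $|g_{t+1,j}|$ is at most
$$K\Big[\Big(\sum_l\tilde Q(l,j)W_{t,l}\Big)^{p/2}+\sum_l\tilde Q(l,j)W_{t,l}^{p/2}\Big]\le K\sum_l\tilde Q(l,j)W_{t,l}^{p/2}.$$
The last step uses Jensen's inequality and $\sum_l\tilde Q(l,j)=2$.

Take expectations and apply (16). For a constant $K_3$,
$$\gamma_{t+1}/s_{t+1}\le K_3(1+\gamma_t/s_t)^\theta.$$
Since $\theta<1$, there is a constant $K_4\ge\gamma_1/s_1$ with $K_3(1+K_4)^\theta\le K_4$. By induction,

$$\gamma_t\le K_4s_t\qquad(1\le t\le\tau).\tag{18}$$

**Step 4: failures cost little.** By (15), $K_2N_t\le N_{t-1}$ for large $k$. So by Step 2, a failure on $\Gamma_{t,j}$ requires $|g_{t,j}|>s_{t-1}/K_2^{1+\sigma}$. By Markov's inequality, (15) and (18), the failure probability is at most
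$$K(s_t/s_{t-1})^p+\nu\le Ks_{t-1}^{-4}.$$

The error $g_{t,j}-G_{t,j}$ is zero unless the AP fails. On failure, its norm is at most $|g_{t,j}|$ plus $AN_t^\sigma$ times the number of reserve clients at $j$. This bound has $L^2$ norm at most $Ks_t$. Cauchy–Schwarz gives

$$\mathbb E|g_{t,j}-G_{t,j}|\le Ks_ts_{t-1}^{-2}\le K/\log^3k.\tag{19}$$

**Step 5: conclusion.** Summing (4) over $t$ gives
$$Y_\tau=(Y_1-Lg_1)+Lg_\tau+\sum_{t<\tau}L(g_t-G_t).$$
For any random family $f$, we have $\max_j\mathbb E|(Lf)_j|\le2\max_j\mathbb E|f_j|$. By (18) and (19), the last two terms have expected norm at most $Ks_\tau+K\tau/\log^3k\le Ks_\tau$ at each AP.

The first term vanishes under the random pattern. By (6), it also vanishes under the periodic pattern when $\ell=m$. Otherwise, (6) and (17) bound its expected norm by $Kk^{1/2+\sigma}\ell^{-1/2}$.

Clients outside $I(N_0)$ upload in slot 1. Except with negligible probability, their number at $j$ is within $2N_0$ of $k$, and at most $2\tau N_0/\delta$ clients of $I(N_0)$ ever visit $j$. This proves (c). In particular, $n_j\ge k/2$ outside a negligible event. Now (2) gives
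$$\mathbb Eu_j\le K\,\mathbb E|Y_{\tau,j}|/k^{1+\sigma}+\nu,$$
which proves (a) and (b). □

## Appendix D: Proofs of the Corollaries

For Dirichlet labels, condition on the labels and apply Lemma 1. Irregular labels contribute only a negligible amount, because $U\le2$. Thus the bounds on expected divergence in Theorems 1 and 2 remain valid.

**Proof of Corollary 1.** Part (a) follows from Theorems 1(a) and 2(a).

For (b), the increasing function $\Delta x^{\eta/2}$ and the decreasing function $(kx)^{-1/2}$ agree at $x=k^\lambda$. Hence $\Delta\ell^{\eta/2}\le(k\ell)^{-1/2}$. If $\ell<m$, then $\ell\ge k^\lambda/2$, so the two quantities are within a factor 2. Apply Theorems 1(b) and 2(b).

For (c), the case $\lambda<1$ follows from (b), with a smaller $\varepsilon$ if necessary. If $\lambda\ge1$, Theorem 1(c) gives the lower bound. Theorem 2(b) with $\ell=\lfloor k^{1-\varepsilon'}\rfloor$ gives $U^*=O(k^{-1+\varepsilon'/2})$ for every fixed $\varepsilon'\in(0,1)$. □

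**Proof of Corollary 2.** We first show that

$$U^*\ge c^\tau k^{-(1+\sigma)}\qquad\text{for all }\tau\le\log k.\tag{20}$$

Fix an AP $j$ and a number $r\in(0,1)$. We use the variables $a_i$ and the representation (11), neither of which needs admissibility.

Let $\hat d_{-i}$ be the mean label distribution of the clients other than $i$. Then $d_i-\hat d=(1-\frac1n)(d_i-\hat d_{-i})$. Outside a negligible event, $|\hat d-\mu|\le\rho/2$, so every $\hat d_{-i}$ lies in $B(\mu,\rho)$. Given such a value of $\hat d_{-i}$, the density bound yields $\mathbb P(|w_i|<r)\le Kr^{C-1}/k\le Kr/k$.

The $a_i$ are independent of the labels, and $\mathbb P(a_i=1)\le4/(\delta m)$. So in a given step, the probability that some client has both $a_i=1$ and $|w_i|<r$ is at most $K_5r+\nu$, for a constant $K_5\ge1$.

Let $E_t$ be the event $|Y_{t,j}|^2\ge\delta(1-\delta)r^2/2$. Suppose that $E_t$ holds and that no such client exists. If $S$ is empty, then $E_{t+1}$ holds. Otherwise $\sum_{i\in S}|w_i|^2\ge r^2$, and Lemma 2 gives $E_{t+1}$ with constant conditional probability. Together with (9), this shows that for some constant $c_2\in(0,1)$,
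$$\mathbb P(E_1)\ge c_2,\qquad\mathbb P(E_{t+1})\ge c_2\mathbb P(E_t)-K_5r-\nu.$$
Choose $r=c_2^\tau/(4K_5\tau)$. Since $\tau\le\log k$, we have $\tau\nu=o(c_2^\tau)$, and so $\mathbb P(E_\tau)\ge c_2^\tau/2$. Inequality (13) does not need admissibility either, and it now gives (20).

Let $\tau_0$ be the largest admissible deadline. Then $k^{\theta^{\tau_0}}<(\log k)^{3/\theta}\le\log^6k$. A policy may always finish early, and $\sigma\le1$. So Theorem 2(a) gives

$$U^*\le Kk^{-(1+\sigma)}\log^{12}k\qquad(\tau\ge\tau_0).\tag{21}$$

For $\tau\le\tau_0$, part (a) follows from Theorems 1(a) and 2(a). For $\tau_0<\tau=o(\log k)$, we have $\Delta=k^{-(1+\sigma)+o(1)}$, so it follows from (20) and (21).

For (b), inequality (21) shows that the least sufficient deadline $\tau$ satisfies $\tau\le\tau_0\le\log\log k/\log(1/\theta)$. Theorem 1(a) then forces $c^\tau k^{(1+\sigma)\theta^\tau}\le\log^{13}k$. Hence $\theta^\tau\log k\le K\log\log k$, and so
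$$\tau\ge(1-o(1))\frac{\log\log k}{\log(1/\theta)}.$$
Finally, $1/\theta=2C/(C+1)$. □
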